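\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Mini-batch SGD for double sums: sharp rates and an optimal batch schedule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The JKO particle method of Huang and Wang for the Landau equation minimizes a double sum over $N$ particles, using at each step only the pairs inside a batch of $B$ particles. Under their assumptions, we determine the optimal worst-case complexity of such methods, up to absolute constants and in all parameters. The bound they state for random reshuffling fails at small learning rates. We replace it by a sharp bound, which also allows learning rates larger by a factor of order $N/B$. We then construct a schedule of batches that reduces the number of steps needed for gradient norm $\eps$ from order $\eps^{-4}$ to order $\eps^{-3}$, at the same cost per step. Its noise term is smaller than the one originally stated by a factor of order $\min\{N,N^2/B^2\}$. Finally, we prove a matching lower bound for every adaptive choice of batches, nonnegative pair weights, and learning rates up to $2/L$, where $L$ is the smoothness constant.
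\end{abstract}

\section{Introduction}
Collisions between charged particles in a spatially homogeneous plasma are described by the Landau equation
\[
\partial_t f=\nabla_v\cdot\int_{\R^d}A(v-v_*)\big(f(v_*)\nabla f(v)-f(v)\nabla f(v_*)\big)\,\mathrm{d}v_*,
\qquad A(z)=|z|^{\gamma}\big(|z|^2I_d-z\otimes z\big).
\]
This equation is a gradient flow of the entropy \cite{CDDW}, and Huang and Wang \cite{HW} used that structure to design an implicit particle method of Jordan--Kinderlehrer--Otto (JKO) type. At each time step, their method trains a neural network $\phi_\theta$ by minimizing a double sum over the particles,
\begin{equation}\label{loss}
\ell(\theta)=\frac1{N^2}\sum_{i,j=1}^N\ell_{i,j}(\theta).
\end{equation}
For instance, with one inner Euler step the terms with $i\ne j$ are
\[
\ell_{i,j}=\tfrac12\,\phi_{ij}\cdot A(v_i-v_j)\phi_{ij}+2\Delta t\,\nabla_{v_i}\!\cdot\big[A(v_i-v_j)\phi_{ij}\big],
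\qquad \phi_{ij}=\phi_\theta(v_i)-\phi_\theta(v_j),
\]
and there is no self-interaction.

To avoid a cost of $N^2$ per gradient step, Algorithm~2 of \cite{HW} splits the particles at random into $m=N/B$ batches in each epoch. For each batch $C$ it takes a step of size $\eta=\alpha/m$ on
\begin{equation}\label{plain}
\frac1{B^2}\sum_{i,j\in C}\ell_{i,j}.
\end{equation}
Let $\theta_k$ be the iterate after $k$ epochs. The convergence theorem in \cite[Section~4.2]{HW} asserts, under assumptions (A.1)--(A.3) below, that
\begin{equation}\label{claimed}
\frac1K\sum_{k=0}^{K-1}\E\|\nabla\ell(\theta_k)\|^2\le\frac{4\Delta}{\alpha K}+6\sigma^2L^2\alpha^2\frac{N}{B^2}
\qquad\text{for}\quad 0<\alpha\le\frac{B}{NL\sqrt{6M+4}}.
\end{equation}
Here $\Delta$ bounds the initial optimality gap, $L$ is the smoothness constant, and $M,\sigma$ control the variance.

For single sums, a noise term quadratic in $\alpha$ is the known benefit of random reshuffling \cite{MKR,Nguyen}. General orderings have been analyzed through the partial sums of the gradient noise \cite{LMD,KDSJ}, and Liu \cite{Liu} recently treated reshuffling with steps of order $1/L$ in the convex case. On the side of lower bounds, \cite{CLY} covers arbitrary permutations with a constant step for strongly convex objectives. The nonconvex bounds of \cite{DS,Arjevani} concern noise that the method cannot select. The survey \cite{Survey} lists no lower bound specific to reshuffling for smooth nonconvex sums.

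Less is known for double sums. Independently sampled batches were studied in \cite{PCB,Tadmor}, repartitioning of distributed data in \cite{Vogel}, and the effect of batching on the minimizers of contrastive losses in \cite{Cho}. Balanced designs are a classical tool for incomplete $U$-statistics \cite{Blom}. Cyclic schedules of rectangles $C\times C'$ are standard in matrix factorization \cite{Gemulla}, but a closed group of interacting particles corresponds to a square $C\times C$, and squares are harder to balance. We know of no earlier matching upper and lower bounds for batch methods applied to \eqref{loss}.

This paper gives such bounds. Put $s=(M+\sigma^2/\eps^2)^{1/2}$. Our main result, Theorem~\ref{thm:main}, shows that the optimal number of batch steps for reaching gradient norm $\eps$ is
\begin{equation}\label{rate}
T_*(\eps)\asymp\frac{L\Delta}{\eps^2}\left(1+\frac{s\min\{s,\sqrt N\}}{B}+\frac{s\min\{s,N\}}{B^2}\right).
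\end{equation}
Along the way we correct and strengthen \eqref{claimed} in three respects.
\begin{enumerate}
\item The bound \eqref{claimed} is false when $\alpha L<B/(30N^2)$. The sharp noise term for random reshuffling is of order $\sigma^2\big(\alpha^2L^2/N+\alpha L/(NB)\big)$, and for $M\le N/5$ it holds for all $\alpha\le1/(8L)$ (Section~\ref{sec:rr}).
\item When $N$ and $B$ are powers of two, changing only the sequence of partitions lowers the noise term to $O\big(\sigma^2\alpha^2L^2(N^{-1}+B^{-2})\big)$. This is smaller than the term in \eqref{claimed} by a factor of order $\min\{N,m^2\}$ (Section~\ref{sec:design}). Other values of $N$ and $B$ are handled by adding dummy particles.
\item No choice of batches, nonnegative pair weights and learning rates up to $2/L$ beats \eqref{rate}, even if it is made with full knowledge of the loss (Section~\ref{sec:opt}).
\end{enumerate}

The idea behind these results is that a double sum has two time scales. One epoch visits every particle, but visiting every pair takes at least $m$ epochs. Independent partitions therefore cancel the one-particle part of the noise, while the remaining part accumulates like a random walk. We cancel that part by taking as batches the cosets of a suitable sequence of subspaces of $\F_2^n$. For the lower bound, we build a loss that stores the accumulated noise in some of its coordinates and pushes the iterate backwards whenever this noise is large. Progress then requires small steps, whatever the schedule.

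Section~\ref{sec:setting} fixes the setting. Sections~\ref{sec:rr}--\ref{sec:opt} treat the three points above, and Section~\ref{sec:concl} discusses their scope. The supporting lemmas are proved in the appendices.

\section{Batch gradient methods}\label{sec:setting}
We first specify the problems and methods under study, and then describe one algorithm that contains both schedules of this paper. Throughout, $2\le B\le N/2$ and $m=N/B$. We write $b=\binom B2$ and $P=\binom N2$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

\subsection{Assumptions and notation}
Let $\mathcal F$ be the class of problems \eqref{loss}, in any finite dimension and with a given starting point $x_0$, that satisfy the assumptions of \cite{HW}:
\begin{itemize}
\item[(A.1)] $\ell_*=\inf\ell$ is finite and $\ell(x_0)-\ell_*\le\Delta$.
\item[(A.2)] Every $\nabla\ell_{i,j}$ is $L$-Lipschitz.
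\item[(A.3)] $N^{-2}\sum_{i,j}\|\nabla\ell_{i,j}(x)-\nabla\ell(x)\|^2\le M\|\nabla\ell(x)\|^2+\sigma^2$ for all $x$.
\end{itemize}
The constants satisfy $\Delta,L,\sigma>0$ and $M\ge0$.

\begin{definition}
A \emph{batch gradient method} is an iteration
\begin{equation}\label{method}
x_{t+1}=x_t-\eta_t\sum_{i,j\in C_t}\omega^t_{i,j}\nabla\ell_{i,j}(x_t),
\end{equation}
where $C_t\subset[N]$ has at most $B$ elements, $\omega^t$ is a probability vector on $C_t\times C_t$, and $0\le\eta_t\le2/L$. These choices may be random and may depend in any way on the problem and on the past. We denote by $T_*(\eps)$ the least $T$ for which some batch gradient method achieves $\E\min_{t<T}\|\nabla\ell(x_t)\|^2\le\eps^2$ on every problem in $\mathcal F$.
\end{definition}

The rates involve the following functions, where $\nu=1$ refers to particles and $\nu=2$ to pairs:
\[
\Phi_\nu(a)=\frac{\min\{a,a^2m^\nu\}}{B^\nu},\qquad
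\Gamma_\nu(s)=\frac{s\min\{s,N^{\nu/2}\}}{B^\nu},\qquad
\Phi=\Phi_1+\Phi_2,\qquad \Gamma=1+\Gamma_1+\Gamma_2.
\]
They are strictly increasing, and for $\lambda\ge1$ they satisfy
\begin{equation}\label{scaling}
\Phi_\nu\big(1/\Gamma_\nu(s)\big)=s^{-2},\qquad
\lambda\Phi_\nu(a)\le\Phi_\nu(\lambda a)\le\lambda^2\Phi_\nu(a),\qquad
\Gamma\big(\lambda\max\{s,1\}\big)\le2\lambda^2\Gamma(s).
\end{equation}
The identity is checked separately for $s\le N^{\nu/2}$ and $s>N^{\nu/2}$. The last inequality uses $\Gamma(1)\le2$.

\subsection{The batch loss and the algorithm}
For $|C|=B$, define
\begin{equation}\label{batchloss}
\ell_C=\frac1{NB}\sum_{i\in C}\ell_{i,i}+\frac{N-1}{NB(B-1)}\sum_{i,j\in C,\ i\ne j}\ell_{i,j}.
\end{equation}
The weights sum to one, so $\ell_C$ is $L$-smooth. Its mean over uniformly random $C$ is $\ell$.

\begin{remark}
If $\ell_{i,i}=0$, as for the Landau loss, then \eqref{plain} equals $\frac{N(B-1)}{B(N-1)}\ell_C$. The two batch losses then give the same algorithm, up to a factor in $(\frac12,1)$ in the learning rate.

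For general diagonal terms the weights in \eqref{batchloss} are needed. On $\R$, take $\ell_{i,j}=\frac L2x^2+\zeta_{i,j}x$ with $\zeta_{i,i}=\sigma\sqrt{N-1}$ and $\zeta_{i,j}=-\sigma/\sqrt{N-1}$ for $i\ne j$. Then $\ell=\frac L2x^2$ and (A.3) holds with $M=0$. For every $C$, however, the derivative of \eqref{plain} is $Lx+\sigma(N-B)/(B\sqrt{N-1})$. The resulting bias does not vanish as $\eta\to0$.
\end{remark}

Algorithm~\ref{alg} runs repeatedly through a fixed list of batches, relabeling the particles before each pass. If the list is one partition of $[N]$, so that $w=m$, we obtain the random reshuffling scheme of \cite{HW}. Whenever $B$ divides $N$, we write $\alpha=m\eta$ and $\theta_k=x_{km}$.

\begin{algorithm}[ht]
\caption{Mini-batch SGD along a relabeled list}\label{alg}
\begin{algorithmic}[1]
\Require Starting point $x_0$; step size $\eta$; subsets $C_0,\dots,C_{w-1}$ of $[N]$, each of size $B$.
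\For{$n=0,1,2,\dots$}
\State Draw a uniform permutation $\pi$ of $[N]$, independently of the past.
\For{$r=0,\dots,w-1$}
\State $x_{nw+r+1}=x_{nw+r}-\eta\nabla\ell_{\pi(C_r)}(x_{nw+r})$.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

The performance of a list depends on how evenly its initial segments cover particles and pairs. Among $C_0,\dots,C_{r-1}$, let $d_i$ be the number of batches containing the particle $i$, and $n_e$ the number containing the unordered pair $e$. Set
\begin{equation}\label{disc}
D_1(r)=\sum_i\Big(d_i-\frac{rB}N\Big)^2,\qquad
D_2(r)=\sum_e\Big(n_e-\frac{rb}P\Big)^2,\qquad
v_r=\frac{4D_1(r)}{B^2}+\frac{3D_2(r)}{b^2}.
\end{equation}
Appendix~\ref{app:upper} bounds the error of Algorithm~\ref{alg} in terms of the numbers $v_r$.

\section{Random reshuffling}\label{sec:rr}
In this section $B$ divides $N$, and the partitions in different epochs are independent and uniform. We show that a noise term linear in $\alpha$ is unavoidable, and then prove an upper bound containing it.

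\subsection{A counterexample}
\begin{proposition}\label{prop:counter}
There is a one-dimensional quadratic problem in $\mathcal F$ on which random reshuffling, with either \eqref{plain} or \eqref{batchloss}, satisfies
\[
\E|\ell'(\theta_k)|^2\ge\frac{\alpha L\sigma^2}{5NB}\qquad\text{for all }\alpha>0\text{ and all }k\ge\frac1{\alpha L}.
\]
In particular, \eqref{claimed} fails for large $K$ whenever $\alpha L<B/(30N^2)$.
\end{proposition}
\begin{proof}
Let $x_0=0$ and $\ell_{i,j}=\frac L2x^2+\zeta_{i,j}x$, where $\zeta_{i,i}=0$ and
\[
\zeta_{i,j}=\sigma\sqrt P\,\big(\one_{\{i,j\}=\{1,2\}}-1/P\big)\qquad(i\ne j).
\]
Then $\ell=\frac L2x^2$, and (A.3) holds with $M=0$. With $p=b/P$, the batch gradient is
\[
Lx+\frac{\beta\sigma\sqrt P}{b}\big(\one_{\{1,2\}\subset C}-p\big),
\]
where $\beta=(B-1)/B$ for \eqref{plain} and $\beta=(N-1)/N$ for \eqref{batchloss}. In both cases $\beta^2/b\ge B^{-2}$.

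Within one epoch, the $m$ events $\{1,2\}\subset C_q$ are disjoint and each has probability $p$. Since $pm=(B-1)/(N-1)\le\frac12$, any real numbers $c_q$ satisfy
\[
\operatorname{Var}\sum_qc_q\one_{\{1,2\}\subset C_q}=p\sum_qc_q^2-p^2\Big(\sum_qc_q\Big)^2\ge\frac p2\sum_qc_q^2.
\]
Put $a=\eta L$. Solving the linear recursion and using the independence of the epochs gives
\[
\E|Lx_t|^2\ge\frac{a^2\sigma^2}{2B^2}\sum_{r=0}^{t-1}(1-a)^{2r}.
\]
Let $t\ge1/a$. If $a\le1$, the sum is at least $(1-e^{-2})/(2a)\ge2/(5a)$. If $a>1$, its first term already exceeds $2/(5a)$. Taking $t=km$ and $a=\alpha LB/N$ proves the bound. The last assertion follows by letting $K\to\infty$ in \eqref{claimed}.
\end{proof}

The gap in the proof of \eqref{claimed} is at the end of the second lemma of \cite[Appendix~B]{HW}. There $\|\nabla\ell(\theta_k)-\nabla\ell_{i,j}(\theta)\|$ is bounded by $L\|\theta_k-\theta\|$, although the two gradients belong to different functions. For a single sum the difference cancels over an epoch. Here it does not, because an epoch contains only a fraction $B/N$ of the terms.

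\subsection{Convergence analysis}
\begin{theorem}\label{thm:rr}
Assume (A.1)--(A.3). Let $0<\alpha\le1/(8L)$ and $\psi=4\alpha^2L^2/N+18\alpha L/(NB)$. Suppose that $M\psi\le\frac14$, which is automatic if $M\le N/5$. Then random reshuffling with the batch loss \eqref{batchloss} satisfies, for every $K\ge1$,
\begin{equation}\label{rrbound}
\frac1K\sum_{k=0}^{K-1}\E\|\nabla\ell(\theta_k)\|^2\le\frac{4\Delta}{\alpha K}+\sigma^2\Big(\frac{16\alpha^2L^2}{N}+\frac{72\alpha L}{NB}\Big).
\end{equation}
\end{theorem}
\begin{proof}
For $r\le m$ disjoint batches, all counts in \eqref{disc} are $0$ or $1$. Hence
\begin{equation}\label{disjoint}
D_1(r)=rB(1-r/m)\le N/4,\qquad D_2(r)\le rb.
\end{equation}
As $b\ge B^2/4$, we get $v_r\le m/B+12m/B^2$ for $r\le m$, and $v_m\le12m/B^2$. Therefore
\[
4\eta^2L^2\max_{r\le m}v_r+\frac{\eta Lv_m}{m}\le\frac{4\alpha^2L^2}N+\frac{48\alpha^2L^2+12\alpha L}{NB}\le\psi.
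\]
Now apply Lemma~\ref{lem:descent}(1) with $w=m$.
\end{proof}

\begin{remark}
The last term in \eqref{rrbound} is necessary by Proposition~\ref{prop:counter}, and the other two by Theorem~\ref{thm:lower}(2) below. For $\alpha L\ge36B/N^2$, the right side of \eqref{rrbound} is at most that of \eqref{claimed}. Thus $B/N^2$ is the scale of $\alpha L$ at which \eqref{claimed} breaks down.
\end{remark}

\section{A balanced batch schedule}\label{sec:design}
We now remove the linear term by coordinating the partitions of different epochs. In this section $N=2^n$ and $B=2^k$, and we identify $[N]$ with $\F_2^n$.

\subsection{Construction}
The cosets of a $k$-dimensional subspace $V$ partition $\F_2^n$ into $m$ batches. Two particles $x,y$ share a batch exactly when $x+y\in V$. We therefore look for a sequence of subspaces $V_1,V_2,\dots$ whose initial segments all cover the nonzero vectors evenly. Write
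\[
c_R(z)=\#\{j\le R:z\in V_j\},\qquad Q_R=\sum_{z\ne0}\Big(c_R(z)-R\,\frac{B-1}{N-1}\Big)^2.
\]
The construction follows the Euclidean algorithm on $(n,k)$. Its building block, a partition of a vector space into graphs and one remaining subspace, is classical in the theory of partial spreads \cite{Beutelspacher}.

\begin{proposition}\label{prop:design}
For all $1\le k\le n$ there is an explicit sequence of $k$-dimensional subspaces of $\F_2^n$ such that
\[
Q_R\le2\max\{N,B^2\}\qquad\text{for every }R\ge0.
\]
If $B\le m$, it also satisfies $Q_R\le RB$ for $R\le m$.
\end{proposition}
\begin{proof}
We use induction on $n$. For $k=n$, the constant sequence has $Q_R=0$.

\emph{Case $k\le n/2$.} Identify $\F_2^n$ with $E\times\F_m$, where $E$ is a $k$-dimensional $\F_2$-subspace of the field $\F_m$. Let $W=\{0\}\times\F_m$. Every vector outside $W$ lies in exactly one of the $m$ graphs
\[
\{(x,ax):x\in E\},\qquad a\in\F_m,
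\]
and each graph meets $W$ only in $0$. Let $W_1,W_2,\dots$ be the sequence for $(n-k,k)$ inside $W$, with discrepancies $Q'_j$. If $2k=n$, then $Q'_j=0$. Otherwise $Q'_j\le2\max\{m,B^2\}\le N$.

Put $\lambda=(m-1)/(B-1)\ge1$. In round $p=1,2,\dots$, list the $m$ graphs and then the subspaces $W_j$ with $\lfloor(p-1)\lambda\rfloor<j\le\lfloor p\lambda\rfloor$. Consider an initial segment of length $R$ that ends in round $p$ and contains $j$ terms of the sequence in $W$. Outside $W$, each count is $p-1$ or $p$. On $W\setminus\{0\}$, the mean count is $j/\lambda$, which lies in $[p-2,p]$. Since the mean minimizes the sum of squared deviations,
\[
Q_R\le\sum_{z\ne0}\big(c_R(z)-(p-1)\big)^2\le(N-m)+Q'_j+(m-1)\le2N.
\]
For $R\le m$ only distinct graphs have been listed, so $Q_R\le\sum_{z\ne0}c_R(z)^2=R(B-1)$.

\emph{Case $n/2<k<n$.} Choose $V_j$ so that $V_1^\perp,V_2^\perp,\dots$ is the sequence just constructed for $(n,n-k)$. Its discrepancies satisfy $Q_R^\perp\le2N$. Let $\bar e_k$ be the average of $\one_V$ over all $k$-dimensional subspaces $V$. It equals $1$ at the origin and $(B-1)/(N-1)$ elsewhere, so
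\[
Q_R=\Big\|\sum_{j\le R}(\one_{V_j}-\bar e_k)\Big\|^2.
\]
The Walsh transform $\hat f(y)=\sum_z(-1)^{y\cdot z}f(z)$ maps $\one_V$ to $B\one_{V^\perp}$, and hence $\bar e_k$ to $B\bar e_{n-k}$. Parseval's identity gives $NQ_R=B^2Q_R^\perp$, so $Q_R\le2B^2$.
\end{proof}

The \emph{balanced list} consists of the cosets of $V_1$, followed by those of $V_2$, and so on. The order within each partition is arbitrary. The list depends only on $N$ and $B$.

\subsection{Convergence analysis}
\begin{theorem}\label{thm:balanced}
Assume (A.1)--(A.3), and let $N,B$ be powers of two. Let $0<\eta\le1/(8L)$ and $\psi=2240\,\Phi(\eta L)$, and suppose that $M\psi\le\frac14$. Let $w$ be the largest power of two with $8\eta Lw\le1$. Then Algorithm~\ref{alg}, run on the first $w$ batches of the balanced list, satisfies
\begin{equation}\label{balbound}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla\ell(x_t)\|^2\le\frac{12\Delta}{\eta T}+25\psi\sigma^2\qquad\text{for every }T\ge1.
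\end{equation}
If moreover $\alpha\le1/(8L)$, then every epoch is a partition of $[N]$, and for every $K\ge1$,
\begin{equation}\label{balepoch}
\frac1K\sum_{k=0}^{K-1}\E\|\nabla\ell(\theta_k)\|^2\lesssim\frac{\Delta}{\alpha K}+\sigma^2\Big(\frac{\alpha^2L^2}N+\min\Big\{\frac{\alpha L}{NB},\frac{\alpha^2L^2}{B^2}\Big\}\Big).
\end{equation}
\end{theorem}
\begin{proof}
Write $r=Rm+q$ with $0\le q<m$. Complete partitions do not contribute to $D_1$, so $D_1(r)\le qB$ by \eqref{disjoint}. Each $z\ne0$ is the sum of exactly $N/2$ unordered pairs, so $D_2(Rm)=NQ_R/2$. Adding the last $q$ batches gives $D_2(r)\le NQ_R+2qb$. Since $b\ge B^2/4\ge B/2$,
\[
v_r\le\frac{16q}{B}+\frac{48NQ_R}{B^4}.
\]
If $B\le m$, Proposition~\ref{prop:design} gives $Q_R\le2B\min\{R,m\}$, and so $NQ_R/B^4\le2\min\{r,m^2\}/B^2$. If $B>m$, it gives $Q_R\le2B^2$. As $Q_0=0$, we then have $NQ_R/B^4\le2\min\{r,m\}/B$. In both cases
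\[
v_r\le112\Big(\frac{\min\{r,m\}}B+\frac{\min\{r,m^2\}}{B^2}\Big).
\]
The choice of $w$ ensures $\frac1{16}<\eta Lw\le\frac18$. Consequently
\[
4\eta^2L^2\max_{r\le w}v_r+\frac{\eta Lv_w}{w}\le20\eta^2L^2\max_{r\le w}v_r\le\psi.
\]
Lemma~\ref{lem:descent}(2) with $d=1$ gives \eqref{balbound}. If $\alpha\le1/(8L)$, then $m$ divides $w$, and the same lemma with $d=m$ gives \eqref{balepoch}.
\end{proof}

\section{Optimality}\label{sec:opt}
This section proves a lower bound that holds along every trajectory of every batch gradient method. Combined with the preceding upper bounds, it gives \eqref{rate}.

\subsection{A lower bound for all batch gradient methods}
\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following properties.
\begin{enumerate}
\item If $\eps^2(1+\sqrt M)\le cL\Delta$ and $s^2=M+\sigma^2/\eps^2$, there is a problem in $\mathcal F$ on which every batch gradient method satisfies
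\[
\|\nabla\ell(x_t)\|\ge2\eps\qquad\text{for all }t<c\,\frac{L\Delta}{\eps^2}\,\Gamma(s).
\]
\item For every $\eta>0$ and $T\ge1$, there is a problem in $\mathcal F$ on which every iteration \eqref{method} with $\eta_t\equiv\eta$ satisfies
\[
\min_{t<T}\|\nabla\ell(x_t)\|^2\ge c\min\Big\{L\Delta,\ \frac{\Delta}{\eta T}+\sigma^2\Phi(\eta L)\Big\}.
\]
\end{enumerate}
\end{theorem}

As in \cite{CDHS,Arjevani}, the hard function consists of about $L\Delta/\eps^2$ stages, and its gradient stays large until the last one is passed. The mechanism that delays each stage is different here, since the method may know the function and choose its own noise.

Fix $\nu\in\{1,2\}$ and an integer $J\ge1$. Let $I=[N]^\nu$, and let $\bar\mu$ be the uniform probability vector on $I$. Define $H$ and $\chi$ on $\R$ by
\[
H(0)=\chi(0)=0,\qquad H'(r)=\max\{-1,\min\{r,1\}\},\qquad\chi'(r)=(1-|r-2|)_+.
\]
Thus $\chi$ increases from $0$ to $1$ on $[1,3]$. With $Y_0=2\pi J+\pi/3$ and $Y\ge Y_0+1$, set
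\begin{equation}\label{hard}
F(u,y)=H(\|u\|)+H(y-Y)+10\,\chi(\|u\|)(1+\sin y),\qquad(u,y)\in\R^I\times\R.
\end{equation}
Then $F\ge0$ and $F(0,0)=Y-\frac12$. The gradient of $F$ is locally Lipschitz. Almost everywhere, the diagonal blocks of its Hessian have norm at most $21$ and the off-diagonal block has norm at most $10$. So $F$ is $31$-smooth. Both contributions to $\nabla_uF$ are nonnegative multiples of $u$. For $y\le Y-1$ we therefore have
\begin{equation}\label{gradF}
\min\{\|u\|,1\}\le\|\nabla_uF\|\le21,\qquad\partial_yF=-1+10\chi(\|u\|)\cos y,\qquad\|\nabla F\|\ge1.
\end{equation}
The last bound follows from the first if $\|u\|\ge1$, and from $\partial_yF=-1$ otherwise.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\iota(i,j)=i$ if $\nu=1$, and $\iota(i,j)=(i,j)$ if $\nu=2$. For parameters $g,\rho>0$ and scalar functions $\vartheta,\tau$, define
\[
G_\iota(u,y)=\rho\,\vartheta(y)\Big(\tau(u_\iota)-\frac1{|I|}\sum_{\kappa\in I}\tau(u_\kappa)\Big),\qquad
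\ell_{i,j}(x)=\frac{40g^2}{L}\big(F+G_{\iota(i,j)}\big)\Big(\frac{Lx}{40g}\Big),
\]
and let $x_0=0$. The functions $G_\iota$ average to zero, so $\nabla\ell(x)=g\nabla F\big(Lx/(40g)\big)$. We use two versions of this problem.

\emph{Additive noise.} Take $\rho=\sigma/g$, $\vartheta=1$, $\tau(r)=r$ and $Y=Y_0+1$. Each $G_\iota$ is linear with gradient of norm at most $\rho$. Hence (A.2) and (A.3) hold, and $F(0,0)\le8J$.

\emph{Multiplicative noise.} Take $\rho=\sqrt{M/10}$, assuming that $3\le\rho\le J$. Set
\[
\vartheta(y)=1-\chi\Big(1+\frac{y-Y_0}{\rho}\Big),\qquad
\tau(0)=0,\quad\tau'(r)=\min\{1,(2-|r|/\rho)_+\},\qquad Y=Y_0+2\rho+1.
\]
We have $|\tau|\le3\rho/2$, $|\tau''|\le1/\rho$, $|\vartheta'|\le1/\rho$ and $|\vartheta''|\le1/\rho^2$. It follows that $G_\iota$ is $4$-smooth and $\|\nabla G_\iota\|^2\le10\rho^2=M$. Moreover $\nabla G_\iota=0$ for $y\ge Y-1$, while $\|\nabla F\|\ge1$ for $y\le Y-1$. Hence (A.2) and (A.3) hold again, and $F(0,0)\le8J+2\rho\le10J$.

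In both versions (A.1) holds if $400Jg^2\le L\Delta$. Write $(u_t,y_t)=Lx_t/(40g)$ and $a_t=\eta_tL/40$. As long as $y_t\le Y_0$, the iteration \eqref{method} reads
\begin{equation}\label{dyn}
\begin{aligned}
u_{t+1}&=u_t-a_t\big[\nabla_uF(u_t,y_t)+\rho\,\mathsf D_t(\mu_t-\bar\mu)\big],\\
y_{t+1}&=y_t-a_t\,\partial_yF(u_t,y_t).
\end{aligned}
\end{equation}
Here $\mu_t$ is the image of $\omega^t$ under $\iota$, so it is a probability vector with at most $B^\nu$ nonzero entries. The diagonal matrix $\mathsf D_t=\operatorname{diag}(\tau'(u_{t,\kappa}))$ has entries in $[0,1]$ and is the identity if $\|u_t\|<3$. When $\eta_t\le2/L$, Lemma~\ref{lem:gate} applies. By \eqref{gradF}, $\|\nabla\ell(x_t)\|\ge g$ until $y_t$ first exceeds $Y_0$.

For part (1), take $g=2\eps$ and $J=\lfloor L\Delta/(1600\eps^2)\rfloor$. If $c$ is small, then $J\ge1+\sqrt M$. Use multiplicative noise if $M\ge\max\{90,\sigma^2/\eps^2\}$, and additive noise otherwise. In either case $s\le10\max\{\rho,1\}$, so $\Gamma(s)\le200\,\Gamma(\rho)$ by \eqref{scaling}. Choose $\nu$ to maximize $\Gamma_\nu(\rho)$. By Lemma~\ref{lem:gate}, exceeding $Y_0$ takes at least
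\[
J\max\{1,\Gamma_\nu(\rho)/84^2\}\gtrsim\frac{L\Delta}{\eps^2}\,\Gamma(s)
\]
steps, as required.

For part (2), suppose first that $\eta>2/L$. Take $\ell_{i,j}=\frac L2x^2$ with $\ell(x_0)=\Delta$. Then $|\ell'(x_t)|^2\ge2L\Delta$ for all $t$.

If $\eta\le2/L$, we use additive noise with two choices of parameters. First let $J=\lceil\eta LT\rceil$ and $g^2=L\Delta/(400J)$. For $t<T$ we have $y_t\le11\eta Lt/40\le Y_0$, and hence
\[
\|\nabla\ell(x_t)\|^2\ge g^2\gtrsim\min\{L\Delta,\Delta/(\eta T)\}.
\]
Next let $J=1$, let $\nu$ maximize $\Phi_\nu(\eta L)$, and put
\[
g^2=\min\big\{L\Delta/400,\ \sigma^2\Phi_\nu(\eta L/C_0)\big\},\qquad C_0=80\cdot84^2.
\]
By \eqref{scaling}, $\Phi_\nu(1/\Gamma_\nu(\rho))=g^2/\sigma^2\le\Phi_\nu(\eta L/C_0)$. Thus $a_t\ge2\cdot84^2/\Gamma_\nu(\rho)$, and by Lemma~\ref{lem:gate} the iterate never exceeds $Y_0$. So for all $t$,
\[
\|\nabla\ell(x_t)\|^2\ge g^2\gtrsim\min\{L\Delta,\sigma^2\Phi(\eta L)\}.
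\]
The choice with the larger $g$ proves part (2).
\end{proof}

\subsection{The optimal complexity}
We can now state the main theorem.

\begin{theorem}\label{thm:main}
Let $2\le B\le N/2$ and $s^2=M+\sigma^2/\eps^2$. Suppose that $\eps^2(1+\sqrt M)\le c'L\Delta$ for a sufficiently small absolute constant $c'>0$.
\begin{enumerate}
\item We have $T_*(\eps)\asymp L\Delta\eps^{-2}\,\Gamma(s)$, which is \eqref{rate}. The upper bound holds for the average of $\E\|\nabla\ell(x_t)\|^2$ over $t<T$, with a schedule that depends on the problem only through $N,B,L,M,\sigma$ and $\eps$.
\item Suppose also that $B$ divides $N$ and $\sigma^2/\eps^2\ge\max\{M,N\}$. Let $K_{\rm RR}(\eps)$ be the least $K$ for which random reshuffling, with some constant $\alpha>0$, achieves $\frac1K\sum_{k<K}\E\|\nabla\ell(\theta_k)\|^2\le\eps^2$ on all of $\mathcal F$. Then
\[
K_{\rm RR}(\eps)\asymp\frac{L\Delta}{\eps^2}\Big(\frac{\sigma}{\sqrt N\,\eps}+\frac{\sigma^2}{NB\eps^2}\Big).
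\]
\end{enumerate}
\end{theorem}
\begin{proof}
The lower bound in part (1) is Theorem~\ref{thm:lower}(1). For the upper bound, let $N$ and $B$ first be powers of two, and take $\eta L=10^{-6}/\Gamma(s)$. By \eqref{scaling}, $\Phi(\eta L)\le2\cdot10^{-6}s^{-2}$. In Theorem~\ref{thm:balanced} we then have $M\psi\le\frac14$ and $25\psi\sigma^2\le\eps^2/2$. So $T=\lceil24\Delta/(\eta\eps^2)\rceil$ steps suffice.

In general, choose powers of two $N'\in[N,2N)$ and $B'\in(B/2,B]$. Put $\ell'_{i,j}=(N'/N)^2\ell_{i,j}$ for $i,j\le N$, and $\ell'_{i,j}=0$ for the other $i,j\le N'$. The average of these functions is still $\ell$. Each is $4L$-smooth, and
\[
\frac1{N'^2}\sum_{i,j\le N'}\|\nabla\ell'_{i,j}\|^2\le\frac4{N^2}\sum_{i,j\le N}\|\nabla\ell_{i,j}\|^2\le4(M+1)\|\nabla\ell\|^2+4\sigma^2.
\]
So (A.3) holds with constants $4M+3$ and $2\sigma$. Apply the first case to this padded problem. By \eqref{scaling}, the step count changes by at most an absolute factor. Each step uses at most $B$ real particles, with nonnegative weights of total mass at most $4\eta\le2/L$. It is therefore a batch gradient method for the original problem.

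For part (2), let $X$ denote the expression in parentheses, so $X\ge1$. The upper bound follows from Theorem~\ref{thm:rr} with $\alpha L=1/(200X)$, for which $\psi\le\eps^2/(8\sigma^2)$.

Conversely, suppose that $\alpha$ and $K$ achieve the stated accuracy on $\mathcal F$. Since $c'$ is small, Theorem~\ref{thm:lower}(2) with $T=Km$ gives
\[
\frac{\Delta}{\alpha K}\lesssim\eps^2,\qquad\min\{\alpha L,\alpha^2L^2\}\lesssim\frac{N\eps^2}{\sigma^2}\le1.
\]
Hence $\alpha L\lesssim\sqrt N\eps/\sigma\le1$. For small $c'$ we also get $\alpha LK\ge4$ and $K\ge2$. At least half of the indices $k<K$ then satisfy $k\ge1/(\alpha L)$, and Proposition~\ref{prop:counter} yields $\alpha L\le10NB\eps^2/\sigma^2$. Altogether $\alpha L\lesssim1/X$, so $K\gtrsim L\Delta X/\eps^2$.
\end{proof}

\begin{remark}
An epoch has $N/B$ steps. In the setting of part (2), random reshuffling is therefore optimal among all batch gradient methods as long as $\sigma/\eps\lesssim N+B\sqrt N$. At higher accuracy it loses a factor of order $\sigma/\big(\eps(N+B\sqrt N)\big)$ to the balanced schedule.

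For $s\ge N$, the balanced schedule evaluates $O\big(L\Delta\eps^{-2}s(N+B\sqrt N)\big)$ pair gradients. Up to a constant, this bound is the same for all batch sizes $B\le\sqrt N$.
\end{remark}

\section{Conclusion and discussion}\label{sec:concl}
Under the assumptions of \cite{HW}, we have determined the complexity of batch gradient methods for double sums. Random reshuffling cancels only the one-particle part of the noise and needs order $\eps^{-4}$ steps at high accuracy. A schedule built from subspaces of $\F_2^n$ also cancels the pair part and needs order $\eps^{-3}$ steps. Its dependence on $N,B,L,\Delta,M$ and $\sigma$ is optimal.

These are worst-case statements over $\mathcal F$. The lower bound of Theorem~\ref{thm:lower} uses dimension up to $N^2+1$, so adaptive batch selection may still help for small networks. It does not cover momentum, preconditioning or variance reduction, which are not of the form \eqref{method}. As in the theorem of \cite{HW}, the functions $\ell_{i,j}$ do not depend on the batch. This is exact for one inner Euler step, but not when several inner steps are computed within each batch. That case, and the propagation of optimization errors through successive JKO steps, are not treated here.

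\appendix
\section{Lemmas for Theorems \ref{thm:rr} and \ref{thm:balanced}}\label{app:upper}
The first lemma uses the finite-population form of Hoeffding's decomposition \cite{Hoeffding}.

\begin{lemma}\label{lem:var}
Assume (A.3). Fix $x$, let $\pi$ be a uniform permutation of $[N]$, and put
\[
S_r=\sum_{t<r}\big(\nabla\ell_{\pi(C_t)}(x)-\nabla\ell(x)\big).
\]
Then $\E S_r=0$ and $\E\|S_r\|^2\le v_r\big(M\|\nabla\ell(x)\|^2+\sigma^2\big)$.
\end{lemma}
\begin{proof}
For $e=\{i,j\}$, let
\[
h_e=\frac{N-1}{2N}(\ell_{i,j}+\ell_{j,i})+\frac1{2N}(\ell_{i,i}+\ell_{j,j}),\qquad\xi_e=\nabla h_e(x)-\nabla\ell(x).
\]
Then $\ell_C=b^{-1}\sum_{e\subset C}h_e$ and $\ell=P^{-1}\sum_eh_e$. Hence $\sum_e\xi_e=0$ and $S_r=b^{-1}\sum_en_e\xi_{\pi(e)}$, which has mean zero. Jensen's inequality and (A.3) give $P^{-1}\sum_e\|\xi_e\|^2\le M\|\nabla\ell(x)\|^2+\sigma^2$. By summing over coordinates, it suffices to prove $\E S_r^2\le v_r\|\xi\|^2/P$ for scalar $\xi_e$.

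Let $\mathsf A$ be the $N\times P$ incidence matrix of particles and pairs, so that $\mathsf A\mathsf A^\top=(N-2)\mathrm{Id}+\one\one^\top$. The space $\R^P$ is the orthogonal sum of the permutation-invariant subspaces
\[
\mathcal U_0=\R\one,\qquad\mathcal U_1=\mathsf A^\top(\one^\perp),\qquad\mathcal U_2=\ker\mathsf A,
\]
of dimensions $1$, $N-1$ and $N(N-3)/2$. We denote components in $\mathcal U_\nu$ by a superscript $(\nu)$.

The entries of $\Sigma=\E[(\xi\circ\pi)(\xi\circ\pi)^\top]$ depend only on the size of the intersection of the two pairs. So $\Sigma$ is a linear combination of $\mathrm{Id}$, $\mathsf A^\top\mathsf A$ and $\one\one^\top$, and it acts as a scalar on each $\mathcal U_\nu$. Taking the trace on $\mathcal U_\nu$ shows that this scalar is $\|\xi^{(\nu)}\|^2/\dim\mathcal U_\nu$. Since $\xi^{(0)}=0$,
\[
\E S_r^2=\frac1{b^2}\sum_{\nu=1}^2\frac{\|n^{(\nu)}\|^2\|\xi^{(\nu)}\|^2}{\dim\mathcal U_\nu}.
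\]
The vector $\mathsf A(n-n^{(0)})$ has entries $(B-1)(d_i-rB/N)$. Hence $\|n^{(1)}\|^2=(B-1)^2D_1(r)/(N-2)$. Also $\|n^{(2)}\|^2\le D_2(r)$. Therefore
\[
\E S_r^2\le\max\Big\{\frac{2N}{N-2}\frac{D_1(r)}{B^2},\ \frac{N-1}{N-3}\frac{D_2(r)}{b^2}\Big\}\frac{\|\xi\|^2}{P}\le v_r\frac{\|\xi\|^2}P,
\]
because $N\ge4$.
\end{proof}

The next lemma follows the partial-sum approach of \cite{LMD,KDSJ}. The use of windows of length of order $1/(\eta L)$ is due to \cite{KDSJ}. Our version allows $M>0$ and treats the full sum $S_w$ separately, which Theorem~\ref{thm:rr} requires.

\begin{lemma}\label{lem:descent}
Assume (A.1)--(A.3). Suppose that $8\eta Lw\le1$ and that $\psi$ satisfies
\[
\psi\ge4\eta^2L^2\max_{r\le w}v_r+\frac{\eta Lv_w}{w},\qquad M\psi\le\frac14.
\]
Then Algorithm~\ref{alg} satisfies the following bounds for every $K\ge1$.
\begin{enumerate}
\item $\displaystyle\frac1K\sum_{k<K}\E\|\nabla\ell(x_{kw})\|^2\le\frac{4\Delta}{\eta wK}+4\psi\sigma^2$.
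\item $\displaystyle\frac1K\sum_{k<K}\E\|\nabla\ell(x_{kd})\|^2\le\frac{12\Delta}{\eta dK}+25\psi\sigma^2$ for every divisor $d$ of $w$.
\end{enumerate}
\end{lemma}
\begin{proof}
Condition on the starting point $x$ of a pass, and let $\delta_r$ be the displacement after $r$ steps of that pass. Write $\|\cdot\|_2$ for the conditional root mean square, and put
\[
G=\|\nabla\ell(x)\|,\qquad\varrho^2=MG^2+\sigma^2,\qquad z=\eta L\varrho\max_{r\le w}\sqrt{v_r},\qquad U=\max_{r\le w}\|\delta_r\|_2.
\]
With $S_r$ as in Lemma~\ref{lem:var},
\[
\delta_r=-\eta\big(r\nabla\ell(x)+S_r+e_r\big),\qquad
e_r=\sum_{t<r}\big(\nabla\ell_{\pi(C_t)}(x+\delta_t)-\nabla\ell_{\pi(C_t)}(x)\big).
\]
By (A.2), $\|e_r\|_2\le LwU$. Lemma~\ref{lem:var} then gives $LU\le G/8+z+LU/8$, that is,
\begin{equation}\label{drift}
LU\le\tfrac17(G+8z),\qquad G+LU\le\tfrac87(G+z).
\end{equation}
Using $\E S_w=0$ and Lemma~\ref{lem:var} once more,
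\[
\E\langle\nabla\ell(x),\delta_w\rangle\le-\eta wG^2+\eta wGLU,\qquad
\|\delta_w\|_2\le\eta w(G+LU)+\eta\varrho\sqrt{v_w}.
\]
The $L$-smoothness of $\ell$ and \eqref{drift} now yield
\begin{align*}
\frac{\E\ell(x+\delta_w)-\ell(x)}{\eta w}
&\le-G^2+GLU+\frac18(G+LU)^2+\frac{\eta Lv_w}{w}\varrho^2\\
&\le\frac{-34G^2+72Gz+8z^2}{49}+\frac{\eta Lv_w}{w}\varrho^2\\
&\le-\frac12G^2+\psi\varrho^2\le-\frac14G^2+\psi\sigma^2.
\end{align*}
In the third line we used $72Gz\le9G^2+144z^2$. Taking expectations and summing over the passes proves part (1).

For part (2), note that $4z^2\le\psi\varrho^2\le G^2/4+\psi\sigma^2$. By \eqref{drift}, every iterate of the pass satisfies
\[
\E\|\nabla\ell(x+\delta_r)\|^2\le(G+LU)^2\le\tfrac{128}{49}(G^2+z^2)\le3G^2+\psi\sigma^2.
\]
Suppose that $Kd\ge w$. The times $kd$ with $k<K$ lie in $J=\lceil Kd/w\rceil\le2Kd/w$ passes, with at most $w/d$ of them in each. Part (1) gives
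\[
\sum_{k<K}\E\|\nabla\ell(x_{kd})\|^2\le\frac{3w}d\Big(\frac{4\Delta}{\eta w}+4J\psi\sigma^2\Big)+K\psi\sigma^2\le\frac{12\Delta}{\eta d}+25K\psi\sigma^2.
\]
If $Kd<w$, all these times lie in the first pass. There $3G^2\le6L\Delta\le\Delta/(\eta dK)$, and the bound follows directly.
\end{proof}

\section{A lemma for Theorem \ref{thm:lower}}
\begin{lemma}\label{lem:gate}
Let $F$ be given by \eqref{hard}, let $\rho>0$, and put $\Lambda=\Gamma_\nu(\rho)/84^2$. Let $(u_t,y_t)$ start at $(0,0)$ and follow \eqref{dyn} until the first time $t_*$ with $y_{t_*}>Y_0$. Assume that for all $t<t_*$:
\begin{itemize}
\item $0\le a_t\le\frac1{20}$;
\item $\mu_t$ is a probability vector on $I$ with at most $B^\nu$ nonzero entries;
\item $\mathsf D_t$ is diagonal with entries in $[0,1]$, and is the identity if $\|u_t\|<3$.
\end{itemize}
Then $t_*\ge J\max\{1,\Lambda\}$. If in addition $a_t\ge2/\Lambda$ for all $t$, then $t_*=\infty$.
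\end{lemma}
\begin{proof}
By \eqref{gradF}, one step changes $y$ by at most $\frac{11}{20}$, so $t_*\ge J$. We may therefore assume that $\Lambda\ge1$; the additional hypothesis also forces this. Put
\[
R=\min\big\{\sqrt{N^\nu/2},\ \rho/84\big\},\qquad w=\lfloor R^2/B^\nu\rfloor,\qquad\delta=\frac{24\sqrt{wB^\nu}}{\rho}.
\]
Since $\Lambda\ge1$ and $B\le N/2$, we have $R^2\ge B^\nu$. Hence $w\ge\max\{1,R^2/(2B^\nu)\}$, and
\begin{equation}\label{wdelta}
\delta\le\frac27,\qquad\frac{w}{2\delta}\ge\frac{\rho R}{48\sqrt2\,B^\nu}\ge\Lambda.
\end{equation}
Call a time $t$ \emph{open} if $\|u_t\|<3$, and \emph{closed} otherwise.

\emph{Step 1: comparing open and closed steps.} Let $t_0<t_1\le t_*$ be open times such that $[t_0,t_1)$ contains at most $w$ open times. Let $A_o$ and $A_c$ be the sums of $a_t$ over the open and the closed times in $[t_0,t_1)$, and let $A=A_o+A_c$. Let $E\subset I$ be the union of the supports of $\mu_t$ over these open times. Then $|E|\le wB^\nu\le R^2$, so $\bar\mu(E)\le\frac12$.

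The quantity $\langle\mathsf D_t(\mu_t-\bar\mu),\one_E\rangle$ is at least $\frac12$ at these open times and at least $-\frac12$ at closed times. Sum the first equation of \eqref{dyn} over $[t_0,t_1)$ and take the inner product with $\one_E$. By \eqref{gradF},
\[
6\sqrt{|E|}\ge\langle u_{t_0}-u_{t_1},\one_E\rangle\ge\rho\big(A_o-\tfrac12A\big)-21\sqrt{|E|}\,A\ge\rho\big(A_o-\tfrac34A\big).
\]
Therefore
\begin{equation}\label{budget}
A_o-3A_c\le\delta.
\end{equation}

\emph{Step 2: progress inside a stage.} For $1\le k\le J$, let $Z_k=[2\pi k-\frac\pi3,\,2\pi k+\frac\pi3]$. On $Z_k$ we have $\cos y\ge\frac12$. So if $y_t\in Z_k$, then \eqref{gradF} gives
\[
y_{t+1}-y_t\le a_t\quad\text{if $t$ is open},\qquad y_{t+1}-y_t\le-4a_t\quad\text{if $t$ is closed}.
\]
If $t_0,t_1$ are as in Step 1 and $y_t\in Z_k$ throughout $[t_0,t_1)$, then \eqref{budget} implies
\begin{equation}\label{progress}
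y_{t_1}-y_{t_0}\le A_o-4A_c\le\min\Big\{\delta,\ \frac{4\delta-A_o}{3}\Big\}.
\end{equation}

\emph{Step 3: crossing a stage.} Suppose that $t_*<\infty$, and fix $k\le J$. Let $t'$ be the first time at which $y$ lies to the right of $Z_k$. Let $t''-1$ be the last earlier time at which it lies to the left of $Z_k$. Then $y_t\in Z_k$ for $t''\le t<t'$, and $y_{t'}-y_{t''}>\frac{2\pi}3-\frac{11}{20}$.

Closed steps in this interval do not increase $y$, so the interval contains open times $p_0<\dots<p_n$. The step at $p_n$ increases $y$ by at most $\frac1{20}$. Consequently
\begin{equation}\label{cross}
y_{p_n}-y_{p_0}>\frac{2\pi}3-\frac{12}{20}>1.
\end{equation}
Cut $[p_0,p_n)$ at $p_w,p_{2w},\dots$ into $\lceil n/w\rceil$ pieces. By \eqref{progress}, each piece increases $y$ by at most $\delta$. Thus \eqref{cross} and \eqref{wdelta} give
\[
n\ge w\Big(\frac1\delta-1\Big)\ge\frac w{2\delta}\ge\Lambda.
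\]
So $y_t$ spends at least $\Lambda$ steps in each of the disjoint sets $Z_1,\dots,Z_J$ before time $t_*$. Hence $t_*\ge J\Lambda$.

Finally, assume that $a_t\ge2/\Lambda$ for all $t$. Every piece containing exactly $w$ open times has $A_o\ge2w/\Lambda\ge4\delta$, so by \eqref{progress} it does not increase $y$. There is at most one other piece, and it increases $y$ by at most $\delta<1$. This contradicts \eqref{cross}, so $t_*=\infty$.
\end{proof}

\end{document}
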